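# Limits of Isotropic Posterior Matching in High Dimensions via Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesa, Ma, Gorantla and Coleman used optimal transport to extend posterior matching to vector message points, and stated that the message is recovered exactly when the encoder state is ergodic. We determine how well such encoders can perform in high dimensions when they favor no direction. The message point is uniform on the unit sphere of $\mathbb R^d$. The channel quantizes a random projection of its input and passes it through a fixed discrete memoryless channel with positive transition probabilities. We prove that every rotation-equivariant posterior matching scheme, with arbitrary measurable maps, has mean square error at least $\rho(n/d)-o(1)$ after $n=o(d^2)$ channel uses. If its transport cost tends to zero, the bound holds for $n=e^{o(d)}$. Here $\rho$ is the survival probability of an explicit branching process. Optimal transport on the sphere attains $\rho(n/d)$ asymptotically, uniformly over all $n$. When the branching process is supercritical and $d$ is large, this scheme is ergodic but has an error floor, so the stated equivalence fails. The floor occurs for a very noisy quaternary symmetric channel, and for larger alphabets it can be arbitrarily close to the prior variance.

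**Index Terms.** Feedback communication, posterior matching, optimal transport, converse bounds, branching processes, spherical harmonics.

## I. Introduction

Suppose that a transmitter describes a point $W$ of a continuum over a memoryless channel with noiseless feedback. A posterior matching (PM) encoder does so with a single state variable. After each output $y$, it applies an invertible map $S_y$ that carries the one-step posterior of the state back to the prior. Every choice of these maps gives $I(W;Y_{1:n})=nC$, where $C$ is the capacity.

Mesa, Ma, Gorantla and Coleman [1] obtain the maps from optimal transport (OT) when $W$ is a vector. They state that reliability, ergodicity of the state and achievability of all rates below $C$ are equivalent [1, Thms. 5.2 and 6.9]. They also suggest designing the transport cost to secure these properties.

We ask how much any better choice of maps can accomplish. We answer this for a family of rotation-invariant channels and for all PM schemes that respect the symmetry. These include the schemes selected by rotation-invariant costs.

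### A. Previous and Related Work

Shayevitz and Feder [4] introduced PM for scalar messages, unifying the schemes of Horstein [2] and of Schalkwijk and Kailath [3]. Li and El Gamal [5] added a random cyclic shift after each step. With this dither, scalar PM achieves capacity on every discrete memoryless channel [6]. Our model can be read as PM with the random shift of a circle replaced by a random rotation of a sphere, and we borrow the time reversal used in [6]. Recent non-asymptotic work such as [7] concerns finite message sets. We know of no earlier lower bound that identifies the best accuracy attainable over all the maps in a class of vector PM schemes.

Le Jan [8] and Baxendale and Harris [9] showed that isotropic random gradient flows separate nearby points in dimensions above four. The use of negative moments of the separation goes back to Baxendale and Stroock [10]. Hermite expansions govern the propagation of correlations in deep random networks [11], [12], and Liang and Tran-Bach [13] interpreted the squared Hermite coefficients as an offspring law. We take that interpretation from them.

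Those works analyze a given random map. Our converse must cover every measurable map with a prescribed image measure, to an accuracy of $o(1/d)$ per step. It combines an eigenvalue count with the rearrangement inequality of Baernstein and Taylor [15], the spherical counterpart of Borell's theorem [14].

### B. Main Contribution

Let $D_n$ be the minimum mean square error after $n$ uses of the channel in Section III, so that $D_0=1$. The scalar part of the channel determines a branching process, with mean offspring $m$ and survival probability $\rho(\tau)$ at time $\tau$.

- **(a) A converse.** For each $\epsilon>0$ there is $c>0$ such that, for large $d$, every isotropic PM scheme has $D_n\ge\rho(n/d)-\epsilon$ for $n\le cd^2$. If its mean quadratic transport cost is at most $c$, this holds for $n\le e^{cd}$ (Theorem 4.6).
- **(b) Tightness.** The OT scheme satisfies $\sup_n|D_n-\rho(n/d)|\to0$ as $d\to\infty$ (Theorem 5.3).
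- **(c) A threshold for reliability.** The OT scheme is always ergodic. For large $d$ it is reliable if $m<1$ and unreliable if $m>1$. Both cases occur for symmetric channels.

Section II fixes notation and Section III sets up the problem. Section IV proves the converse, and Section V analyzes the OT scheme. Section VI gives examples and Section VII concludes.

## II. Definitions and Notations

### A. Probability Definitions

- $S\#P$ is the image of the measure $P$ under $S$. Logarithms are natural.
- As in [1], a stationary Markov process is *ergodic* if its tail $\sigma$-algebra is trivial.
- $G$ is a standard Gaussian, with density $\varphi$ and distribution function $\Phi$. The orthonormal Hermite polynomials are $h_k=\mathrm{He}_k/\sqrt{k!}$. If $u$ is Lipschitz and $G,G'$ are jointly Gaussian with correlation $q$, then
$$\mathbb E[u(G)u(G')]=\sum_k\langle u,h_k\rangle^2q^k,\qquad \mathbb E[u'(G)^2]=\sum_k k\langle u,h_k\rangle^2. \tag{1}$$
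- $K$ denotes a constant that may change from line to line. It depends only on the scalar channel, its labelling and the parameter $\delta$ of Section IV. Terms $o(1)$ refer to $d\to\infty$ and are uniform over schemes.

### B. Definitions on the Sphere

Let $d\ge4$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with uniform law $\sigma$. Write $x=(\sin\alpha,\omega\cos\alpha)$, with latitude $\alpha\in[-\pi/2,\pi/2]$ and longitude $\omega\in S^{d-2}$.

Put $a(x)=\sqrt d\,\alpha$. Under $\sigma$ this variable has distribution function $\Phi_d$ and log-concave density $\varphi_d(a)\propto\cos^{d-2}(a/\sqrt d)$. We have $\varphi_d(a)\le Ke^{-a^2/4}$, and $\varphi_d\to\varphi$ locally uniformly. A coordinate of a uniform unit vector in $\mathbb R^k$ has even moments no larger than those of $\mathcal N(0,1/k)$.

Under $\mathbb E_q$, the pair $(U,U')$ is uniform among pairs in $\mathbb S$ with inner product $q$. If $q$ converges as $d\to\infty$, then $(a(U),a(U'))$ converges in law to a standard Gaussian pair with the limiting correlation.

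### C. Spherical Harmonics and Rearrangement

The harmonics of degree $\ell$ have dimension $N_\ell$, orthonormal basis $(e_{\ell i})_i$ and projection $\Pi_\ell$. Let $\lambda_\ell$ be the Gegenbauer polynomial normalized by $\lambda_\ell(1)=1$. Hats mark the same objects on $S^{d-2}$. The following facts are standard [16]:

$$\mathbb E_q[u(U)u(U')]=\sum_\ell\lambda_\ell(q)\|\Pi_\ell u\|^2,\qquad \sum_ie_{\ell i}(x)e_{\ell i}(x')=N_\ell\lambda_\ell(\langle x,x'\rangle), \tag{2}$$

$$(\ell+d-2)\lambda_{\ell+1}=(2\ell+d-2)q\lambda_\ell-\ell\lambda_{\ell-1},\qquad \lambda_0=1,\quad\lambda_1=q, \tag{3}$$

$$\lambda_\ell(q)=\mathbb E\big(q+i\sqrt{1-q^2}\,\zeta\big)^\ell, \tag{4}$$

$$N_\ell=\sum_{j\le\ell}\hat N_j,\qquad \frac{N_{\ell-1}}{N_\ell}\le\frac{2\ell}d,\qquad N_1=d,\qquad N_2\ge \frac{d^2}2. \tag{5}$$

In (4), $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. By (3), $q^k$ is a convex combination of $\lambda_0(q),\dots,\lambda_k(q)$. For $\beta>0$,

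$$e^{\beta q}=\sum_\ell c_\ell\hat N_\ell\hat\lambda_\ell(q),\qquad c_0\ge c_1\ge\dots>0. \tag{6}$$

Indeed, $c_\ell$ is proportional to the Bessel function $I_{\ell+(d-3)/2}(\beta)$, which decreases in its order [17, §10.37].

**Lemma 2.1 (Baernstein and Taylor [15]).** Let $k$ be bounded and nondecreasing on $[-1,1]$. Let $u$ be bounded and measurable on $\mathbb S$, and let $u^*$ be the nondecreasing function of the latitude with the same law. Then
$$\iint u(x)u(x')k(\langle x,x'\rangle)\,d\sigma\,d\sigma\le\iint u^*(x)u^*(x')k(\langle x,x'\rangle)\,d\sigma\,d\sigma .$$

## III. The Isotropic Feedback Communication Problem

### A. System Description

**Assumption 3.1.** $Q(z|j)$ is a channel with finite alphabets, strictly positive transition probabilities and capacity $C>0$. A labelling $\iota$ assigns an input to each $v\in(0,1)$. It is constant on each of finitely many intervals, and $\iota(V)$ achieves capacity when $V$ is uniform.

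This assumption holds throughout. Let $P_Z$ be the output law. Given $Z=z$, the variable $V$ has density $f_z(v)=Q(z|\iota(v))/P_Z(z)$ and distribution function $F_z$. Fix $\kappa>0$ with $\kappa\le f_z\le1/\kappa$ for all $z$.

The channel in dimension $d$ has input $x\in\mathbb S$. It draws a uniform rotation $H$, sends $\iota(\Phi_d(a(Hx)))$ through $Q$, and outputs $Y=(H,Z)$. It is thus a quantized fading channel whose fading is known at the receiver. Since $I(X;Y)=I(X;Z|H)\le C$, with equality for $X\sim\sigma$, its capacity is $C$. Given $Y=(H,z)$, the point $HX$ has law
$$\mu_z=f_z(\Phi_d(a(\cdot)))\,\sigma .$$

The message is $W\sim\sigma$, and
$$D_n=\mathbb E\,\big|W-\mathbb E[W|Y_{1:n}]\big|^2 .$$
An encoder is *reliable* if $W$ is almost surely a function of $Y_{1:\infty}$, or equivalently if $D_n\to0$.

### B. Isotropic Posterior Matching Schemes

**Definition 3.2.** An *isotropic PM scheme* consists of Borel bijections $S_z$ of $\mathbb S$ with $S_z\#\mu_z=\sigma$. It transmits
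$$X_1=W,\qquad X_{n+1}=H_n^{-1}S_{Z_n}(H_nX_n).$$
We write $T_z=S_z^{-1}$. The *cost* of the scheme is $\mathbb E|X_2-X_1|^2$.

These are the PM schemes with $S_{(HO,z)}=O^{-1}S_{(H,z)}O$ for every rotation $O$. They use no common randomness, since the encoder learns $H_n$ by feedback. Alternatively, $H_nX_n$ is the state of an arbitrary PM scheme for the unfaded channel, dithered by the independent uniform rotations $H_{n+1}H_n^{-1}$.

We work in the channel input space, as in [1, Cor. 4.15 and Sec. VII-D]. Conjugating by a measure-preserving Borel bijection $\phi:(0,1)^d\to\mathbb S$ gives a PM scheme in the literal sense of [1, Def. 4.11]. This changes neither reliability nor ergodicity.

Define the increasing maps
$$t_{z,d}=\Phi_d^{-1}\circ F_z^{-1}\circ\Phi_d,\qquad t_z=\Phi^{-1}\circ F_z^{-1}\circ\Phi .$$
In the *OT scheme*, $T_z$ keeps the longitude and sends $a$ to $t_{z,d}(a)$. This map is optimal for squared geodesic distance, because distance is at least the difference of latitudes and the monotone coupling of latitudes is optimal. The cost of this scheme is $O(1/d)$.

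**Lemma 3.3.**

1. The derivatives of $t_{z,d}$ and $t_z$ lie in $[\kappa^2,\kappa^{-2}]$.
2. The function $\chi_z(a)=\log[\varphi_d(t_{z,d}(a))/\varphi_d(a)]$ satisfies $|\chi_z|\le\log(1/\kappa)$. Also $\mathbb E\chi_Z(A)=0$ when $A\sim\varphi_d$ is independent of $Z\sim P_Z$.
3. As $d\to\infty$, $t_{z,d}\to t_z$ locally uniformly, and $t'_{z,d}\to t'_z$ locally uniformly outside a finite set.

**Proof.** By log-concavity, $\mathcal I_d=\varphi_d\circ\Phi_d^{-1}$ is concave. Put $u=\Phi_d(a)$ and $v=F_z^{-1}(u)$. Then
$$t_{z,d}'(a)=\frac{\mathcal I_d(u)}{f_z(v)\mathcal I_d(v)}. \tag{7}$$
Both $u/v$ and $(1-u)/(1-v)$ lie in $[\kappa,1/\kappa]$. Since $\mathcal I_d$ is concave and nonnegative, so does $\mathcal I_d(u)/\mathcal I_d(v)=e^{-\chi_z(a)}$. This gives the bounds, and the same argument applies to $t_z$.

Since $\mathbb Ef_Z(v)=1$, the variable $t_{Z,d}(A)$ has the law of $A$. Hence $\mathbb E\chi_Z(A)=0$. Part 3 follows from (7) and $\varphi_d\to\varphi$, because $f_z$ is a step function. ∎

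### C. The Branching Process

Since $t_Z(G)$ is standard Gaussian for independent $Z$ and $G$, the numbers
$$p_k=\sum_zP_Z(z)\langle t_z,h_k\rangle^2,\qquad k\ge0,$$
sum to one. By (1), their generating function and mean are
$$g(q)=\sum_kp_kq^k=\mathbb E[t_Z(G)t_Z(G')],\qquad m=\mathbb E[t_Z'(G)^2]<\infty .$$

Start with one individual, and let each individual be replaced at rate one by $k$ children with probability $p_k$. Let $\rho(\tau)$ be the probability that the population is alive at time $\tau$. Put
$$\Delta(q)=g(q)-q,\qquad \psi(s)=\frac{1-g(1-s)}s-1,\qquad\psi(0)=m-1 .$$
The backward equation [18] reads
$$\dot\rho=-\Delta(1-\rho)=\rho\,\psi(\rho),\qquad\rho(0)=1. \tag{8}$$

Some $p_k$ with $k\ge2$ is positive. Otherwise every $t_z$ would be affine, and $f_z\circ\Phi$ would be a ratio of Gaussian densities bounded above and below. That forces $f_z=1$ and $C=0$.

Thus $\Delta$ is strictly convex and $\psi$ is strictly decreasing on $[0,1]$. On $[0,2]$, $\psi$ is continuous and $-1\le\psi\le m-1$. The limit $\rho_\infty$ of $\rho$ is zero if $m\le1$. If $m>1$, it is the unique zero of $\psi$ in $(0,1]$.

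### D. The Two-Point Chain

Under $\mathbb E_q$, let $Z\sim P_Z$ be independent of $(U,U')$, and set
$$\tilde q=\langle T_ZU,T_ZU'\rangle .$$
Let $(q_n)$ be the Markov chain with transition $q\mapsto\tilde q$, started from the inner product of two independent uniform points.

**Lemma 3.4.** For every isotropic PM scheme, $D_n=1-\mathbb Eq_n$.

**Proof.** By induction, the outputs are i.i.d. and $X_{n+1}$ is uniform and independent of $Y_{1:n}$. Also $H_n$ and $Z_n$ are independent. Put $T_{(H,z)}=H^{-1}T_zH$. The posterior of $W$ is the image of $\sigma$ under $T_{Y_1}\cdots T_{Y_n}$. Hence, for independent uniform $U_0,U_0'$,
$$1-D_n=\mathbb E\big|\mathbb E[W|Y_{1:n}]\big|^2=\mathbb E\langle T_{Y_1}\cdots T_{Y_n}U_0,\;T_{Y_1}\cdots T_{Y_n}U_0'\rangle .$$
Reversing the order of the outputs preserves this expectation. Each rotation then makes the current pair uniform given its inner product. ∎

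## IV. A Lower Bound for All Isotropic Schemes

We separate two kinds of schemes according to
$$\eta=\sum_zP_Z(z)\,\|T_z-\Pi_1T_z\|^2,$$
where $\Pi_1$ acts on each coordinate. The identity map is linear, so $\eta$ is at most the cost of the scheme.

### A. Maps That Are Far from Linear

Define
$$P(\ell,j)=\frac1{N_\ell}\sum_zP_Z(z)\sum_i\|\Pi_j(e_{\ell i}\circ T_z)\|^2 .$$
By (2), $P$ is a stochastic matrix, $P(1,1)=1-\eta$, and
$$\mathbb E_q\lambda_\ell(\tilde q)=\sum_jP(\ell,j)\lambda_j(q). \tag{9}$$

**Lemma 4.1.** If $\eta>0$, then $\displaystyle 1-D_n\le\frac1{\kappa\eta d}+\frac{4n}{\kappa^2\eta d^2}$.

**Proof.** The operator $u\mapsto\Pi_j(u\circ T_z)$ has rank at most $N_j$ and squared norm at most $1/\kappa$. Hence $P(\ell,j)\le N_j/(\kappa N_\ell)$.

Put $y_n(\ell)=\mathbb E\lambda_\ell(q_n)$, $b=1/(\kappa\eta d)$ and $b'=4/(\kappa^2\eta d^2)$. We claim that $y_n(1)\le nb'+b$ and that $y_n(\ell)\le nb'$ for $\ell\ge2$. This holds for $n=0$, where these moments vanish. If it holds for $n$, then (9) gives
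$$y_{n+1}(\ell)\le nb'+P(\ell,0)+P(\ell,1)b .$$
For $\ell=1$, the last two terms total at most $\eta b+(1-\eta)b=b$. For $\ell\ge2$, they total at most $2(1+db)/(\kappa d^2)\le b'$, by (5). This proves the claim, and Lemma 3.4 finishes the proof. ∎

### B. Bounds on the Longitude and the Latitude

Fix $\delta\in(0,1/8]$ and put $L_1=\lfloor\delta^2d/16\rfloor$.

**Lemma 4.2.** For large $d$, $q\in[\delta,1-\delta]$ and $\ell\le L_1$:

1. $q/2\le\lambda_{\ell+1}(q)/\lambda_\ell(q)\le q$;
2. $\lambda_\ell(q)\le e^{K\ell^2/d^2}\hat\lambda_\ell(q)$;
3. $|\lambda_j(q')|\le2q^\ell$ whenever $j\ge\ell$ and $|q'|\le q$.

Consequently $\sup_{j\ge0}|\lambda_j(q)-q^j|\to0$, uniformly on $[\delta,1-\delta]$.

**Proof.** By (3), the ratios $r_\ell=\lambda_{\ell+1}/\lambda_\ell$ satisfy $r_0=q$ and
$$r_\ell=q-\frac{\ell}{\ell+d-2}\Big(\frac1{r_{\ell-1}}-q\Big).$$
The coefficient $\ell/(\ell+d-2)$ is at most $\delta^2/8$, also when $d$ is replaced by $d-1$. The recursion therefore preserves $[q/2,q]$ and has Lipschitz constant at most $1/2$ there. This proves part 1. It also gives
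$$|r_\ell-\hat r_\ell|\le\tfrac12|r_{\ell-1}-\hat r_{\ell-1}|+K\ell/d^2 .$$
Thus $|r_\ell-\hat r_\ell|\le K\ell/d^2$, and multiplying the ratios proves part 2.

In (4), evaluated at $q'$, the base has squared modulus at most $\min(1,q^2+\zeta^2)$. Therefore
$$|\lambda_j(q')|\le q^\ell\,\mathbb Ee^{\ell\zeta^2/(2q^2)}\le q^\ell\Big(1-\frac{\ell}{q^2(d-1)}\Big)^{-1/2}\le2q^\ell .$$
Finally, (4) gives $\lambda_j(q)\to q^j$ for each fixed $j$, and part 3 controls large $j$. ∎

The next lemma shows that no map onto the sphere of longitudes can appreciably increase correlation.

**Lemma 4.3.** There is $\theta_0>0$ with the following property. Fix $\theta\in(0,\theta_0]$ and let $d$ be large. If $\Omega:\mathbb S\to S^{d-2}$ pushes $\sigma$ to the uniform law and $q\in[\delta,1-\delta]$, then for all four choices of signs,
$$\mathbb E_{\pm q}\exp\big(\pm\theta d\,\langle\Omega U,\Omega U'\rangle\big)\le(1+K\theta^2)e^{\theta dq}.$$

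**Proof.** Put $\beta=\theta d$ and $L=\lceil3\beta\rceil$, and write $\lambda_j$ for $\lambda_j(q)$. The functions $u_{\ell i}=\hat e_{\ell i}\circ\Omega$ are orthonormal. Define
$$\Lambda=\sum_j|\lambda_j|\Pi_j,\qquad b_\ell=\sum_i\langle u_{\ell i},\Lambda u_{\ell i}\rangle\le\hat N_\ell .$$
By (2), (6) and the parity of the Gegenbauer polynomials, each of the four expectations is at most $\sum_\ell c_\ell b_\ell$. Degrees above $L$ in (6) arise only from powers above $L$ in the exponential series, so
$$\sum_{\ell>L}c_\ell\hat N_\ell\le\sum_{k>L}\frac{\beta^k}{k!}\le3^{-L}e^{3\beta}\le1. \tag{10}$$

Choose $\theta_0\le\delta/32$ so small that $L\le L_1$ and $2(1-\delta)^{L_1}\le(\delta/2)^L$ for large $d$. Let $\ell\le L$. Parts 1 and 3 of Lemma 4.2 give $|\lambda_j|\le\lambda_\ell$ for every $j\ge\ell$. Hence
$$\Lambda\le\lambda_\ell\,\mathrm{Id}+\sum_{j<\ell}(\lambda_j-\lambda_\ell)\Pi_j .$$
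We now argue as in Ky Fan's maximum principle:
$$
\begin{aligned}
\sum_{j\le\ell}b_j&\le\lambda_\ell\sum_{j\le\ell}\hat N_j+\sum_{j<\ell}N_j(\lambda_j-\lambda_\ell)\\
&=\sum_{j\le\ell}\hat N_j\lambda_j+\sum_{1\le j<\ell}N_{j-1}(\lambda_j-\lambda_\ell),
\end{aligned}
$$
where the inequality is Bessel's and the equality uses $N_j=\hat N_j+N_{j-1}$.

For large $d$, (5) gives $N_{j-1}\le(8\theta)^{\ell-j+1}N_\ell$, and Lemma 4.2 gives $\lambda_j\le(2/\delta)^{\ell-j}\lambda_\ell$. The last sum is therefore at most
$$K\theta^2N_\ell\lambda_\ell\le K\theta^2\sum_{j\le\ell}\hat N_j\lambda_j .$$
With part 2 of Lemma 4.2, we obtain
$$\sum_{j\le\ell}b_j\le(1+K\theta^2)\sum_{j\le\ell}\hat N_j\hat\lambda_j\qquad(\ell\le L).$$
The $c_\ell$ decrease, so summation by parts and (10) give
$$\sum_\ell c_\ell b_\ell\le(1+K\theta^2)(e^{\beta q}+1)+1 .$$
The additive constants are absorbed for large $d$. ∎

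For the latitude, put $A=a(T_ZU)$ and $A'=a(T_ZU')$. Each has density $\varphi_d$.

**Lemma 4.4.** Uniformly for $\delta\le|q|\le1-\delta$, we have $|\mathbb E_q[AA']|\le g(|q|)+o(1)$.

**Proof.** Put $r=|q|$. The function $u=a\circ T_z$ has rearrangement $u^*=t_{z,d}\circ a$, and $\|u\|\le K$. The operator $\sum_\ell r^\ell\Pi_\ell$ has the Poisson kernel
$$(1-r^2)\big(1-2r\langle x,x'\rangle+r^2\big)^{-d/2},$$
which increases with $\langle x,x'\rangle$. Hence
$$
\begin{aligned}
|\mathbb E_q[u(U)u(U')]|&\le\sum_\ell r^\ell\|\Pi_\ell u\|^2+o(1)\\
&\le\sum_\ell r^\ell\|\Pi_\ell u^*\|^2+o(1)\\
&=\mathbb E_r[u^*(U)u^*(U')]+o(1),
\end{aligned}
$$
where the middle step is Lemma 2.1 and the other two use (2) and Lemma 4.2.

By Lemma 3.3, the maps $t_{z,d}$ converge locally uniformly and have uniformly linear growth. Along any convergent sequence of values of $r$, the last expectation therefore tends to $\mathbb E[t_z(G)t_z(G')]$ at the limiting correlation. Averaging over $z$ completes the proof. ∎

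### C. The Converse

**Lemma 4.5.** There is $\theta_1>0$ such that the following holds for fixed $\theta\in(0,\theta_1]$, large $d$ and every scheme with $\eta\le\theta^4$:
$$\mathbb E_qe^{\theta d|\tilde q|}\le e^{\theta d|q|}\big(1+\theta\Delta(|q|)+K\theta^2\big),\qquad\delta\le|q|\le1-\delta, \tag{11}$$
$$\mathbb E_qe^{\theta d|\tilde q|}\le Ke^{4\theta\delta d},\qquad|q|\le\delta. \tag{12}$$

**Proof.** *Step 1: a bound for each sign.* Let $r=|q|\in[\delta,1-\delta]$ and $\varsigma\in\{-1,1\}$. Let $(\alpha,\omega)$ and $(\alpha',\omega')$ be the coordinates of $T_ZU$ and $T_ZU'$. Put
$$w=\varsigma\langle\omega,\omega'\rangle,\qquad\xi=e^{\theta d(w-r)},\qquad J=\tfrac12(A^2+A'^2),$$
$$B=d(\varsigma\tilde q-w)=\varsigma d\sin\alpha\sin\alpha'-d(1-\cos\alpha\cos\alpha')w .$$
Then $|B|\le2J$ and $B=\varsigma AA'-Jw+O(J^2/d)$. Moreover $\mathbb E_qJ\to1$ and $\mathbb E_qe^{J/8}\le K$.

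If $r-w>1/(\theta d)$, then $\xi<1/e$. Since $r-w\le2$, we always have
$$r-w\le\frac1{\theta d}+4|\xi-1| .$$
Lemma 4.4 and the Cauchy–Schwarz inequality now give
$$\mathbb E_qB\le\Delta(r)+K\|\xi-1\|_2+o(1).$$
For small $\theta$, the exponential moment of $J$ gives
$$\mathbb E_q(e^{\theta B}-1)\le\theta\,\mathbb E_qB+K\theta^2,\qquad\|e^{\theta B}-1\|_2\le K\theta .$$
Thus, for large $d$,
$$
\begin{aligned}
\mathbb E_q[\xi e^{\theta B}]&=\mathbb E_q\xi+\mathbb E_q(e^{\theta B}-1)+\mathbb E_q[(\xi-1)(e^{\theta B}-1)]\\
&\le\mathbb E_q\xi+K\theta\|\xi-1\|_2+\theta\Delta(r)+K\theta^2\\
&\le\mathbb E_q\xi+\tfrac12\mathbb E_q(\xi-1)^2+\theta\Delta(r)+K\theta^2\\
&=\tfrac12(1+\mathbb E_q\xi^2)+\theta\Delta(r)+K\theta^2 .
\end{aligned}
$$
The longitude is uniform under each $\mu_z$. Lemma 4.3, with $2\theta$ in place of $\theta$, therefore gives $\mathbb E_q\xi^2\le1+K\theta^2$. For both signs we conclude that
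$$\mathbb E_qe^{\theta d(\varsigma\tilde q-r)}\le1+\theta\Delta(r)+K\theta^2. \tag{13}$$

*Step 2: changes of sign are rare.* Take $\varsigma=\operatorname{sgn}q$ and $\mathcal E=\{\varsigma\tilde q<0\}$. By (9), $\mathbb E_q[\varsigma\tilde q]\ge r-2\eta$. By (13), $\mathbb E_q(\varsigma\tilde q-r)_+\le2/(\theta d)$. Hence
$$\delta\,\mathbb P_q(\mathcal E)\le\mathbb E_q(r-\varsigma\tilde q)_+\le2\eta+\frac2{\theta d}\le3\theta^4 .$$
Apply Cauchy–Schwarz, and then (13) with $2\theta$ and $-\varsigma$. This shows that $\mathcal E$ contributes at most $K\theta^2$ to $\mathbb E_qe^{\theta d(|\tilde q|-r)}$. The contribution of its complement is bounded by (13). This proves (11).

*Step 3: small correlations.* By (9),
$$\mathbb E_q\cosh(\theta d\tilde q)=\sum_jw_j\lambda_j(q),$$
where the weights $w_j\ge0$ do not depend on $q$ and sum to $\cosh(\theta d)$. For $|q|\le\delta$ and $1\le j\le L_1$, Lemma 4.2 gives
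$$|\lambda_j(q)|\le2\delta^j\le(2\delta)^j\le\lambda_j(4\delta).$$
For $j>L_1$, both $|\lambda_j(q)|$ and $|\lambda_j(4\delta)|$ are at most $2(4\delta)^{L_1}$. If $\theta_1$ is small, it follows that
$$\mathbb E_q\cosh(\theta d\tilde q)\le\mathbb E_{4\delta}\cosh(\theta d\tilde q)+1 .$$
Now (11) at $4\delta$ gives (12). ∎

**Theorem 4.6.** Under Assumption 3.1, for every $\epsilon>0$ there are $c>0$ and $d_0$ such that every isotropic PM scheme in dimension $d\ge d_0$ satisfies
$$D_n\ge\rho(n/d)-\epsilon\qquad\text{for all }n\le cd^2 .$$
If the cost of the scheme is at most $c$, the inequality holds for all $n\le e^{cd}$.

**Proof.** It suffices to take $\epsilon<1/2$ and prove the bound with $2\epsilon$. We need only consider times $\tau=n/d$ with $\rho(\tau)\ge\epsilon$. Put
$$\delta=\epsilon/5,\qquad x(\tau)=1-(1-\epsilon)\rho(\tau)\in[5\delta,1-\delta].$$
The function $x$ is nondecreasing, and it is a convex combination of $1-\rho$ and $1$. Strict convexity of $\Delta$, together with $\Delta(1)=0$, (8) and compactness, gives $\nu>0$ with
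$$\Delta(x(\tau))\le\dot x(\tau)-3\nu$$
at all these times.

Choose $\delta'\in(0,\delta]$ so that $\Delta$ varies by at most $\nu$ on subintervals of $[0,1]$ of length $\delta'$. Fix a positive $\theta\le\min(\theta_1,\delta,\nu/K)$, with $K$ as in (11).

If $\eta>\theta^4$, Lemma 4.1 gives $D_n\ge1-\epsilon$ for large $d$ and $n\le\epsilon\kappa^2\theta^4d^2/8$.

Suppose instead that $\eta\le\theta^4$. Put $x_n=x(n/d)$ and
$$V_n=\exp\big(\theta d(|q_n|-x_n)\big).$$
Since $\dot x$ is Lipschitz, $d(x_{n+1}-x_n)\ge\dot x(n/d)-\nu$ for large $d$. If $x_n-\delta'\le|q_n|\le x_n$, then (11) gives
$$\mathbb E[V_{n+1}|q_n]\le V_n\exp\big(\theta[\Delta(x_n)+3\nu-\dot x(n/d)]\big)\le V_n .$$
If $|q_n|<x_n-\delta'$, then (11) and (12) give $\mathbb E[V_{n+1}|q_n]\le Ke^{-\theta\delta'd}$. Initially,
$$\mathbb EV_0\le2e^{\theta^2d/2-5\theta\delta d}\le2e^{-\theta\delta'd}.$$

Let $n^*$ be the first time at which $|q_n|>x_n$. Stopping at $n^*$ gives
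$$\mathbb P(n^*\le n)\le\mathbb EV_{n\wedge n^*}\le K(n+1)e^{-\theta\delta'd}.$$
For $n\le e^{\theta\delta'd/2}$ and large $d$, Lemma 3.4 yields
$$D_n\ge1-x_n-\mathbb P(n^*\le n)\ge\rho(n/d)-2\epsilon .$$

Take $c=\min(\epsilon\kappa^2\theta^4/8,\ \theta\delta'/2)$. A scheme of cost at most $c$ has $\eta\le\theta^4$, so both assertions follow. ∎

## V. Reliability of the Optimal Transport Scheme

Throughout this section the scheme is the OT scheme. Write $s=1-q$, $\tilde s=1-\tilde q$ and $s_n=1-q_n$. The next estimate is uniform down to $s=0$, which lets us treat an infinite horizon.

**Lemma 5.1.** For each fixed real $k$, uniformly in $s\in(0,2]$,
$$\mathbb E_q(\tilde s/s)^k=1+\frac kd\,\psi(s)+o(1/d),\qquad\mathbb E_q(\tilde s/s-1)^2\le \frac K{d^2}.$$

**Proof.** Let $(\alpha,\omega)$ and $(\alpha',\omega')$ now be the coordinates of $U$ and $U'$, and let $\tilde\alpha,\tilde\alpha'$ be the latitudes of their images. We have
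$$s=1-\cos(\alpha-\alpha')+\cos\alpha\cos\alpha'\,(1-\langle\omega,\omega'\rangle).$$
Put $\chi=\chi_Z(a(U))$, $\chi'=\chi_Z(a(U'))$ and
$$\Gamma=\frac{d\,(1-\cos(\alpha-\alpha'))}s\in[0,d],\qquad R=\frac{1-\cos(\tilde\alpha-\tilde\alpha')}{1-\cos(\alpha-\alpha')}.$$
The longitudes do not change, and $\cos\tilde\alpha/\cos\alpha=e^{\chi/(d-2)}$. Therefore
$$\frac{\tilde s}s=\frac\Gamma dR+\Big(1-\frac\Gamma d\Big)e^{(\chi+\chi')/(d-2)}. \tag{14}$$
By Lemma 3.3, both $R$ and $\tilde s/s$ lie in $[1/K,K]$.

Let $\zeta$ be the first coordinate of the uniform unit vector $(U-U')/|U-U'|$. The identity $\sin\alpha-\sin\alpha'=\sqrt{2s}\,\zeta$ gives
$$\Gamma=\frac{d\zeta^2}{\cos^2((\alpha+\alpha')/2)} .$$
Thus $\Gamma\le4d\zeta^2$ unless a latitude exceeds $\pi/3$ in modulus. That event has exponentially small probability, and $\Gamma\le d$ always. Hence $\mathbb E_q\Gamma^2\le K$. From (14),
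$$d(\tilde s/s-1)=\Gamma(R-1)+\chi+\chi'+O\big((1+\Gamma)/d\big).$$
This proves the second assertion. By Taylor's theorem, it remains to prove the first for $k=1$.

Since $\mathbb E_q\chi=\mathbb E_q\chi'=0$, it suffices to show that $\mathbb E_q[\Gamma(R-1)]\to\psi(\bar s)$ whenever $d\to\infty$ and $s\to\bar s\in[0,2]$. The variables $\Gamma(R-1)$ are uniformly integrable.

If $\bar s>0$, they converge in law to
$$\frac{(t_Z(G)-t_Z(G'))^2-(G-G')^2}{2\bar s},$$
where $G,G'$ have correlation $1-\bar s$. This variable has mean $\psi(\bar s)$.

If $\bar s=0$, note that the normalized vectors $U+U'$ and $U-U'$ form a uniform orthonormal pair. Thus $(a(U),a(U'),\sqrt d\,\zeta)$ converges in law to $(G,G,G'')$, with $G''$ independent of $G$. By part 3 of Lemma 3.3, $\Gamma(R-1)$ converges in law to $G''^2(t_Z'(G)^2-1)$. Its mean is $m-1=\psi(0)$. ∎

**Lemma 5.2.** For every $d\ge4$, the state process $(X_n)$ is ergodic.

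**Proof.** Given $X_n=x$, the angle $\Theta$ between $X_n$ and $X_{n+1}$ has a law that does not depend on $x$. The conditional law of $X_{n+1}$ is invariant under rotations fixing $x$. By (2), the transition operator $\mathcal P$ therefore multiplies harmonics of degree $\ell$ by $\mathbb E\lambda_\ell(\cos\Theta)$.

Since $C>0$, we have $\mathbb P(0<\Theta<\pi)>0$. By (4), these multipliers have modulus less than one for every $\ell\ge1$.

For a tail event $\mathcal E$, write $\mathbb P(\mathcal E|X_{1:n})=u_n(X_n)$. Then $u_n=\mathcal P^ku_{n+k}$ for all $k$, with $0\le u_{n+k}\le1$. Hence $\Pi_\ell u_n=0$ for $\ell\ge1$, and $u_n=\mathbb P(\mathcal E)$. Martingale convergence gives $\mathbb P(\mathcal E)\in\{0,1\}$. ∎

**Theorem 5.3.** Under Assumption 3.1, the OT scheme is ergodic and
$$\lim_{d\to\infty}\ \sup_{n\ge0}\,|D_n-\rho(n/d)|=0. \tag{15}$$
Moreover:

1. If $m<1$, then for large $d$ the scheme is reliable, with $D_n\le e^{-(1-m)n/(2d)}$.
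2. If $m>1$, then for large $d$ the scheme is not reliable, and $\lim_{d\to\infty}\lim_{n\to\infty}D_n=\rho_\infty>0$.

**Proof.** By Lemma 5.1,
$$s_{n+1}-s_n=\frac{s_n\psi(s_n)+o(1)}d+\varepsilon_{n+1},$$
where the $\varepsilon_n$ are martingale differences of variance at most $K/d^2$. The function $s\psi(s)=1-s-g(1-s)$ is Lipschitz on $[0,2]$, and $s_0\to1$ in $L^2$. The discrete Gronwall inequality and (8) give, for each fixed $\tau$,
$$\max_{n\le\tau d}\mathbb E|s_n-\rho(n/d)|\to0 .$$
Both $D_n=\mathbb Es_n$ and $\rho$ are nonincreasing. To prove (15), it therefore remains to show that
$$\liminf_{d\to\infty}\inf_nD_n\ge\rho_\infty. \tag{16}$$

This is trivial if $m\le1$. Otherwise fix $s_*\in(0,\rho_\infty)$ and $k>0$, and put $b=\psi(s_*)>0$. We have $\psi\ge b$ on $(0,s_*]$ and $\psi\ge-1$ elsewhere. Lemma 5.1 with exponent $-k$ gives, for large $d$,
$$\mathbb E[s_{n+1}^{-k}|s_n]\le\Big(1-\frac{kb}{2d}\Big)s_n^{-k}+\frac{k(1+b)}d\,s_*^{-k}.$$
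The density of $q_0$ is proportional to $(1-q^2)^{(d-3)/2}$, so $\mathbb Es_0^{-k}\to1$. By induction, $\mathbb Es_n^{-k}\le(2+2/b)s_*^{-k}$ for all $n$. Jensen's inequality gives
$$D_n\ge s_*(2+2/b)^{-1/k}.$$
Let $d\to\infty$, then $k\to\infty$, and then $s_*\uparrow\rho_\infty$. This proves (16), and hence (15) and part 2.

Part 1 follows from Lemma 5.1 with $k=1$, since $\psi\le m-1$. Ergodicity is Lemma 5.2. ∎

**Remark 5.4.** Part 2 and Example 6.3 below contradict the implication from ergodicity to reliability in [1, Thms. 5.2 and 6.9]. The proof there applies $\mathbb P(A|Y_{1:\infty})=\mathbb P(A)$ to a tail event $A=A_y$ chosen according to the observed sequence $y$. That identity holds outside a null set depending on $A$, and there are uncountably many events $A_y$.

## VI. Applications and Examples

### A. Comparison with Shannon's Limit

With $n=\lfloor\tau d\rfloor$ channel uses, separate source and channel coding attains distortion $e^{-2C\tau}$ as $d\to\infty$, the Gaussian distortion-rate value [19].

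**Corollary 6.1.** Under Assumption 3.1, fix $\tau>0$. The infimum of $D_{\lfloor\tau d\rfloor}$ over isotropic PM schemes converges to
$$\rho(\tau)\ge\exp\big(-(1-e^{-2C})\tau\big)>e^{-2C\tau}.$$

**Proof.** Theorems 4.6 and 5.3 give the limit. Since $\psi\ge\psi(1)=-p_0$ on $[0,1]$, (8) gives $\rho(\tau)\ge e^{-p_0\tau}$. The number $1-p_0$ is the minimum mean square error for estimating the Gaussian $\Phi^{-1}(V)$ from $Z$. It is therefore at least $e^{-2C}$. ∎

### B. The Binary Symmetric Channel

**Example 6.2.** Let $Q$ be binary symmetric with crossover probability $p\in(0,1/2)$, and label the two halves of $(0,1)$ by the two inputs. The OT scheme is then Horstein's scheme along random directions. We show that $m<1$, so that it is reliable for large $d$.

Put $\gamma=1-2p$, $\mathcal I=\varphi\circ\Phi^{-1}$ and $\Xi(v)=\mathcal I(v)^2/v$. The Gaussian form of (7) and symmetry give
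$$m=\int_0^{1/2}\frac{\Xi((1+\gamma)v)+\Xi((1-\gamma)v)}{\Xi(v)}\,dv .$$
With $x=\Phi^{-1}(v)$, differentiation gives
$$\Xi''(v)=\frac2v\big[(x+\mathcal I(v)/v)^2-1\big].$$
The quantity $x+\mathcal I(v)/v=\mathbb E[x-G\,|\,G<x]$ is positive and increasing, and equals $\sqrt{2/\pi}<1$ at $v=1/2$. Thus $\Xi$ is strictly concave up to some $v_0>1/2$ and convex afterwards.

The tangent at $1/2$ passes through $(1,0)$, and $\Xi(1)=0$. Tangents at $v<1/2$ have positive value at $1$, so they lie above the whole graph. The integrand is therefore less than $2$, and $m<1$.

### C. Larger Symmetric Channels

Divide $(0,1)$ into $M$ equal intervals $B_1,\dots,B_M$, labelled in order, and let
$$Q(z|j)=\frac{1-\gamma}M+\gamma\,1_{\{z=j\}},\qquad0<\gamma<1 .$$
Then $f_z=1+\gamma u_z$, where $u_z=M1_{B_z}-1$.

For $j\ge1$, let $\pi_j$ be the squared norm of the projection of $h_j$ onto the functions constant on each $\Phi^{-1}(B_z)$. Thus
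$$\pi_j=\frac1M\sum_z\langle u_z\circ\Phi,h_j\rangle^2\le1,\qquad\sum_{j\ge1}\pi_j=M-1 .$$

The function $r_z(x)=\varphi(x)^{-1}\int_0^{\Phi(x)}u_z(v)\,dv$ is bounded and continuous. Differentiating $F_z(\Phi(t_z))=\Phi$ in $\gamma$ gives $\partial_\gamma t_z=-r_z(t_z)/f_z(\Phi(t_z))$ almost everywhere. By dominated convergence,
$$t_z=\mathrm{id}-\gamma r_z+o(\gamma)\quad\text{in }L^2(\varphi)\text{ as }\gamma\to0 .$$
Integration by parts gives $\langle r_z,h_{j-1}\rangle=-\langle u_z\circ\Phi,h_j\rangle/\sqrt j$. Hence
$$\lim_{\gamma\to0}\frac{p_{j-1}}{\gamma^2}=\frac{\pi_j}j\qquad(j\ge1,\ j\ne2). \tag{17}$$
Since $m-1=\sum_k(k-1)p_k$, Fatou's lemma yields
$$\liminf_{\gamma\to0}\frac{m-1}{\gamma^2}\ge M-1-2\sum_{j\ge1}\frac{\pi_j}j. \tag{18}$$

**Example 6.3 (Four symbols).** Take $M=4$. This is the discrete channel of [1, Sec. VII-B], used here with four parallel slabs in place of quadrants.

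Put $x_0=\Phi^{-1}(3/4)$, $a_j=\mathrm{He}_{j-1}(x_0)\varphi(x_0)$ and $b_j=\mathrm{He}_{j-1}(0)\varphi(0)$. Then
$$\pi_j=\frac8{j!}\big[a_j^2+(b_j-a_j)^2\big].$$
From $x_0=0.6744\ldots$, $\varphi(x_0)=0.3177\ldots$ and $\varphi(0)=0.3989\ldots$, we get $\pi_1<0.87$, $\pi_2<0.37$ and $\pi_3<0.11$. By parity, the $\pi_j$ sum to $2$ over odd $j$ and to $1$ over even $j$. Hence
$$\sum_j\frac{\pi_j}j\le\pi_1+\frac{\pi_3}3+\frac{2-\pi_1-\pi_3}5+\frac{\pi_2}2+\frac{1-\pi_2}4<1.46 .$$
The right side of (18) is positive, so $m>1$ for all small $\gamma$. For each such channel and all large $d$, the OT scheme is ergodic and unreliable.

**Example 6.4 (A floor near the prior variance).** For $q\in[0,1]$,
$$\Delta(q)\le(1-q)\Big(p_0-q\sum_{k\ge2}p_k\Big).$$
Hence $1-\rho_\infty\le p_0/\sum_{k\ge2}p_k$, and (17) gives
$$\limsup_{\gamma\to0}(1-\rho_\infty)\le\Big(\sum_{j\ge3}\frac{\pi_j}j\Big)^{-1}.$$
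For each fixed $j$, $\pi_j\to1$ as $M\to\infty$, so the right side tends to zero.

Given $\epsilon>0$, there is thus a symmetric channel on which, for large $d$, the OT scheme has $D_n\ge1-\epsilon$ for every $n$, although $I(W;Y_{1:n})=nC$. On the same channel, every isotropic PM scheme needs $\Omega(d^2)$ uses to bring the error below $1-\epsilon$. Ordinary coding needs $O(d)$ uses to reach any fixed positive error.

## VII. Discussion and Conclusion

For the channels studied here, optimal transport is asymptotically the best isotropic choice of PM maps over $o(d^2)$ channel uses. Among schemes of vanishing cost, it remains so over subexponentially many uses. Its reliability in high dimensions is decided, when $m\ne1$, by the scalar quantity $m=\mathbb E[t_Z'(G)^2]$. Ergodicity holds on both sides of this threshold.

Within those horizons, another rotation-invariant cost cannot lower the error floor, and neither can other maps used with a rotation dither. An improvement must break the symmetry or leave the one-step PM architecture, for instance by letting the update depend on earlier outputs.

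We have not determined whether the horizon $cd^2$ can be extended for schemes of large cost. At $m=1$, the limiting error of the OT scheme tends to zero with the dimension, but reliability in a fixed dimension remains open. It would also be interesting to find the corresponding formula for Brenier maps on a cube.
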